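\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{algorithm}

\newtheorem{myproposition}{Proposition}[section]
\newtheorem{mytheorem}[myproposition]{Theorem}
\newtheorem{mylemma}[myproposition]{Lemma}
\newtheorem{mycorollary}[myproposition]{Corollary}

\begin{document}

\title{Deriving Priorities by Cycle Canceling:\\ Strongly Polynomial Iteration Bounds for Dinkelbach's Method with Monotone Nonlinear Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The priorities minimizing the worst absolute error for a pairwise comparison matrix can be found by canceling negative cycles in a network whose arc lengths depend nonlinearly on the error. The known bound on the number of cancellations is factorial. We prove that if minimum mean cycles are canceled and their roots are computed exactly, then the optimum is reached after $O(n^2\log n)$ cancellations for every matrix of order $n$, and after $O(\log n)$ on any fixed finite scale.

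This follows from a general theorem on Dinkelbach's method, in which the dependence on the parameter need not be linear, convex or smooth. Let the feasible points lie in $\{0,1\}^d$, let the cost be linear in the point, and let the cost of each feasible point be a continuous, nondecreasing and eventually nonnegative function of the parameter. Then the method stops after $O(d^2\log d)$ linear optimizations and root computations, and $\Omega(d^2)$ may be needed. For the classical linear fractional problem with positive denominators we lower the bound for the unmodified method from $O(d^2\log d)$ to $O(d\log d)$, and show that this order is best possible.
\end{abstract}

\section{Introduction}

A pairwise comparison matrix (PCM) records the judgments of a decision maker about $n\geq 2$ variants. It is the basic input of the Analytic Hierarchy Process \cite{Saaty}. Its entry $a_{ij}$ estimates the ratio of the values of the variants $i$ and $j$, and we always assume that
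\begin{equation}\label{reciprocal}
a_{ij}>0,\qquad a_{ij}a_{ji}=1,\qquad i,j=1,\dots,n.
\end{equation}
The matrix $A=[a_{ij}]$ is consistent if $a_{ij}=v_i/v_j$ for some positive vector $v$ of priorities. Real judgments seldom have this property, so $v$ is chosen to make the errors $|a_{ij}-v_i/v_j|$ small.

Anholcer and F\"ul\"op \cite{AF} showed that minimizing the largest error is a network problem, and solved it by canceling negative cycles one after another. In their experiments this was faster than bisection, although the only bound they proved on the number of iterations was $(n+1)!$. Their algorithm is a nonlinear instance of a standard scheme of fractional programming. In this paper we show that monotonicity in the parameter is enough to make the greedy version of that scheme stop after polynomially many iterations.

\section{Problem formulation}\label{section_problem}

The \textit{least worst absolute error} (LWAE) problem \cite{ChooWedley} is
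\begin{equation}\label{lwae}
\min_{v>0}\ G_\infty(A,v),\qquad G_\infty(A,v)=\max_{i,j}\left|a_{ij}-\frac{v_i}{v_j}\right|.
\end{equation}
We recall the reduction from \cite{AF}. For $a>0$ and $z\geq0$ put
\begin{equation}\label{length}
l_a(z)=-\ln\max\Big\{a-z,\frac{1}{1/a+z}\Big\}=
\begin{cases}
-\ln(a-z), & z\leq a-1/a,\\
\ln(1/a+z), & z\geq a-1/a.
\end{cases}
\end{equation}
This function is continuous, strictly increasing and unbounded in $z$. Write $l_{ij}=l_{a_{ij}}$ and $w_i=\ln v_i$. Then $G_\infty(A,v)\leq z$ holds exactly when
\begin{equation}\label{system}
w_j-w_i\leq l_{ij}(z)\qquad\text{for all } i\neq j.
\end{equation}
Let $N(z)$ be the complete digraph with arc lengths $l_{ij}(z)$. The system (\ref{system}) is solvable if and only if $N(z)$ has no negative cycle, and then the shortest distances from one node solve it. The canceling algorithm of \cite{AF} starts at $z=0$. As long as there is a negative cycle $C$, it raises $z$ to the root of the length $l_C(z)$ of this cycle.

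We study the following general form of the problem. We are given a finite nonempty set $X\subset\mathbb{Q}^d$, usually described implicitly, and a continuous cost vector $l:[0,\infty)\to\mathbb{R}^d$ such that
\begin{equation}\tag{M}\label{M}
\begin{gathered}
\text{for every $x\in X$ the function $z\mapsto l(z)\cdot x$}\\
\text{is nondecreasing and eventually nonnegative.}
\end{gathered}
\end{equation}
We want to find
\begin{equation}\label{general}
z^\star=\min\{z\geq0:\ l(z)\cdot x\geq0\text{ for all }x\in X\}.
\end{equation}
The scheme alternates between minimizing $l(z)\cdot x$ over $X$ and moving $z$ to the root of the cost of the point found. The starting value $0$ is only a normalization. Besides LWAE, the form (\ref{general}) covers, for instance, the choice of a feasible set of projects with the largest internal rate of return, when each project has an initial outlay followed by nonnegative returns.

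We say that a point has \textit{height} at most $U$ if it equals $p/q$, where $p\in\mathbb{Z}^d$, $\|p\|_\infty\leq U$ and $q\in\{1,\dots,U\}$. The denominator may depend on the point. Throughout, $U$ bounds the heights of the points of $X$.

If $l(z)=zb-c$ and $b\cdot x>0$ on $X$, then (\ref{general}) amounts to maximizing the ratio $(c\cdot x)/(b\cdot x)$. The scheme is then the method of Isbell and Marlow \cite{Isbell} and Dinkelbach \cite{Dinkelbach}, also called the discrete Newton method. For $X\subseteq\{0,1\}^d$, Radzik \cite{Radzik92,Radzik98} proved that the number of iterations is $O(d^2\log^2d)$, whatever $b$ and $c$ are. Wang, Yang and Zhang \cite{WYZ} improved this to $O(d^2\log d)$, the best earlier bound we know for the unmodified method. Dadush, Koh, Natura and V\'egh \cite{DKNV} obtained $O(d\log d)$ for a variant with an additional look-ahead step.

These analyses rest on two facts. The function $\min_x l(z)\cdot x$ is concave in $z$, and by a lemma of Goemans (see \cite{Radzik98}) a fixed vector in $\mathbb{R}^d$ has only $O(d\log d)$ geometrically decreasing signed subset sums. Under (\ref{M}) there is no concavity, and the cost vector may move in a new direction at every iteration.

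Bounds independent of the costs are known for more elaborate methods. Megiddo's parametric search \cite{Megiddo} applies when one can locate all sign changes of the differences of costs, and under (\ref{M}) there may be arbitrarily many of them. Cutting plane methods combined with lattice reduction \cite{GLS,Jiang} need only a separation oracle. Our subject is the plain iteration. We prove the following for $X\subseteq\{0,1\}^d$ under (\ref{M}).
\begin{enumerate}
\item The method makes $O(d^2\log d)$ iterations (Corollary \ref{cor_monotone}), and it may need $\Omega(d^2)$ (Theorem \ref{lower_monotone}). The upper bound also holds for the successive linearization of a pseudolinear objective (Corollary \ref{cor_pseudo}).
\item In the linear fractional case the worst-case number of iterations is $\Theta(d\log d)$ (Corollary \ref{cor_linear} and Theorem \ref{lower_linear}).
\item The bound $O(d\log d)$ remains valid if the coordinates of $l$ are nondecreasing and have piecewise rational derivatives, with bounded degrees and a bounded number of pieces (Theorem \ref{thm_rational}).
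\end{enumerate}
The upper bounds extend to rational points (nonnegative ones in the third case) with $\log(2dU)$ in place of $\log d$. For LWAE with minimum mean cycles we obtain $O(\nu\log n)$ cancellations, where $\nu<n^2$ is the number of distinct off-diagonal entries of $A$ (Theorem \ref{thm_lwae}). We count linear optimizations and root computations in exact real arithmetic, and make no claim about bit complexity.

Section \ref{section_alg} states the algorithm, and Section \ref{section_bound} contains the main theorem. In Section \ref{section_priorities} we apply it to the priorities. Section \ref{section_examples} gives the lower bounds.

\section{The canceling algorithm}\label{section_alg}

We allow the linear subproblems to be solved approximately, with a \textit{quality} $\alpha\in(0,1]$. The usual method corresponds to $\alpha=1$.

\begin{algorithm}
\caption{Dinkelbach's method for problem (\ref{general})}\label{alg_main}
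\begin{enumerate}
\item[Step 1:] Set $z_1\gets0$ and $k\gets1$.
\item[Step 2:] Let $h_k=-\min_{x\in X}l(z_k)\cdot x$. If $h_k\leq0$, then STOP and return $z_k$. Otherwise choose $x^k\in X$ with $l(z_k)\cdot x^k\leq-\alpha h_k$.
\item[Step 3:] Let $z_{k+1}$ be the smallest $z>z_k$ with $l(z)\cdot x^k=0$. Set $k\gets k+1$ and return to Step 2.
\end{enumerate}
\end{algorithm}

By an iteration we mean an execution of Step 3.

\begin{myproposition}\label{correct}
Under (\ref{M}), Algorithm \ref{alg_main} stops and returns $z^\star$.
\end{myproposition}

\begin{proof}
The cost of $x^k$ is negative on $[0,z_{k+1})$ and nonnegative afterwards. Hence $z_{k+1}\leq z^\star$, and no point is chosen twice. The returned value is feasible in (\ref{general}), so it equals $z^\star$.
\end{proof}

If the roots are rounded upwards, as in \cite{AF}, then the output is feasible and exceeds $z^\star$ by at most the last rounding error. Our upper bounds for Algorithm \ref{alg_main} hold for this version too.

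Some condition on the choice in Step 2 is necessary. For arbitrary negative cycles, the factorial bound of \cite{AF} is essentially attained.

\begin{myproposition}\label{factorial}
Let $n\geq3$. For almost every PCM of order $n$, the negative cycles can be chosen so that canceling with exact roots takes at least $(n-1)!/2$ iterations.
\end{myproposition}

\begin{proof}
We use the Lebesgue measure on the entries above the diagonal. Since $l_{ij}(0)=-\ln a_{ij}$, reversing a cycle changes the sign of $l_C(0)$. For almost every $A$ no Hamiltonian cycle has $l_C(0)=0$, so exactly $(n-1)!/2$ of them are negative. Each of these has a unique root $z_C>0$.

If $C\neq C'$ are two of them, then $C$ uses a pair $\{i,j\}$ which $C'$ does not use. Fix the entries of all other pairs. Then $z_{C'}$ does not depend on $a_{ij}$, whereas $l_C(z_{C'})$ is strictly monotone in $a_{ij}$. So $z_C=z_{C'}$ for at most one value of $a_{ij}$. By Fubini's theorem the roots are distinct for almost every $A$, and the cycles can be canceled in the order of increasing roots.
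\end{proof}

The analysis uses only three properties of the algorithm. A \textit{run} of length $T$ and quality $\alpha$ consists of linear forms $g_1,\dots,g_{T+1}$ on $\mathbb{R}^d$ and points $x^1,\dots,x^T\in X$ such that for $k=1,\dots,T$:
\begin{enumerate}
\item[(R1)] the increment $u_k=g_{k+1}-g_k$ is nonnegative on $X$;
\item[(R2)] $h_k=-\min_{x\in X}g_k(x)$ is positive and $g_k(x^k)\leq-\alpha h_k$;
\item[(R3)] $g_{k+1}(x^k)\geq0$.
\end{enumerate}
Algorithm \ref{alg_main} produces a run with $g_k(x)=l(z_k)\cdot x$. Directly from the definition, every run satisfies
\begin{gather}
h_1\geq h_2\geq\dots\geq h_T>0,\qquad u_k(x^k)\geq\alpha h_k,\label{basic1}\\
-h_k\leq g_k(x^j)<0\ \text{ for } j\geq k,\qquad g_k(x^j)\geq0\ \text{ for } j<k.\label{basic2}
\end{gather}

\section{Number of iterations}\label{section_bound}

We follow the costs of the points already canceled, measured in units of $h_k$. When one of them becomes very large, all the points still to be chosen lie in a comparatively thin slab. For points of bounded height this can be repeated only $2d$ times. Between two such events the increments form nearly triangular matrices with bounded entries, and the order of such a matrix cannot be much larger than its rank.

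Fix a run and put
$$K=2d^2U^2.$$
An interval of indices $\{p,\dots,q\}\subseteq\{1,\dots,T\}$ is \textit{calm} if
\begin{equation}\label{calm}
g_k(x^j)\leq Kh_k\qquad\text{whenever } p\leq j<k\leq q.
\end{equation}
Single indices are calm, and so are subintervals of calm intervals.

The first lemma replaces the lemma of Goemans, and allows the linear form to change along the sequence. Its proof combines the usual exchange step for bases of large volume (see e.g.\ \cite{AK}) with a lattice determinant. A potential of a related kind is used by Jiang \cite{Jiang}.

\begin{mylemma}\label{lemma_lattice}
Let $y^1,\dots,y^t\in\mathbb{Q}^d$ have height at most $U$. Suppose that there are linear forms $f_1,\dots,f_t$ with $f_i(y^i)>K$ and $|f_i(y^j)|\leq1$ for all $j>i$. Then $t\leq2d$.
\end{mylemma}

\begin{proof}
Let $Y$ be a rational matrix with $d$ rows and linearly independent columns. Its maximal minors generate a nonzero cyclic subgroup of $\mathbb{Q}$. Denote the positive generator by $\delta(Y)$. For the matrix with no columns put $\delta(Y)=1$.

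Start with no columns and process the points in the order $y^t,y^{t-1},\dots,y^1$. When $y^i$ is processed, the columns of $Y$ will be among the points $y^j$ with $j>i$.

If $y^i$ is not in the span of the columns, append it to $Y$. Write $y^i=p/q$ with $q\leq U$. Expansion along the new column shows that each new maximal minor is an integer multiple of $\delta(Y)/q$. So $\delta$ decreases by a factor of at most $U$. This case occurs at most $d$ times.

Otherwise $y^i=\sum_j\mu_jy^j$, where the sum runs over the columns of $Y$. Applying $f_i$ gives $K<\sum_j|\mu_j|$, so $|\mu_j|>K/d=2dU^2$ for some $j$. Replace the column $y^j$ by $y^i$. All maximal minors are multiplied by $\mu_j$, and thus $\delta$ is multiplied by $|\mu_j|$.

Let $E$ be the number of replacements. The final value of $\delta$ is at most the absolute value of any nonzero maximal minor. By Hadamard's inequality,
$$(2dU^2)^E\,U^{-d}\leq\delta(Y)\leq(\sqrt d\,U)^d.$$
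Hence $E\leq d$ and $t\leq2d$.
\end{proof}

\begin{mylemma}\label{lemma_few}
The set $\{1,\dots,T\}$ can be partitioned into at most $2d+1$ calm intervals.
\end{mylemma}

\begin{proof}
Going from left to right, make each calm interval as long as possible. Let $I_1,\dots,I_{t+1}$ be the resulting intervals. For $i\leq t$ let $k$ be the first index of $I_{i+1}$. Since $I_i\cup\{k\}$ is not calm, there is $j\in I_i$ with $g_k(x^j)>Kh_k$. Put $y^i=x^j$ and $f_i=g_k/h_k$. By (\ref{basic2}), $|f_i|\leq1$ on all points chosen in the later intervals. Lemma \ref{lemma_lattice} gives $t\leq2d$.
\end{proof}

Next we need a bound on nearly triangular matrices. It is a form of the elliptical potential argument, used for example by Russo and Van Roy \cite{RVR} to bound the eluder dimension of linear functions. We include the short proof.

\begin{mylemma}\label{lemma_triangular}
Let $M$ be a real $t\times t$ matrix of rank at most $r$. Suppose that for all $i$ and $j$
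$$|M_{ij}|\leq B,\qquad M_{ii}\geq\beta>0,\qquad\sum_{j<i}M_{ij}^2\leq2.$$
Then $(1+\beta^2/3)^t\leq(1+tB^2)^r$.
\end{mylemma}

\begin{proof}
Assume $t\geq1$. Let $W\subseteq\mathbb{R}^t$ be the span of the rows $m_1,\dots,m_t$, and let $y_j$ be the orthogonal projection of the $j$th unit vector on $W$. Then $m_i\cdot y_j=M_{ij}$, and $\sum_jy_jy_j^\top$ is the identity on $W$. Put $\eta=1/(tB^2)$ and consider the positive definite operators
$$S_i=\eta\,\mathrm{Id}_W+\sum_{j<i}y_jy_j^\top,\qquad i=1,\dots,t+1,$$
on $W$. We have $m_i^\top S_im_i\leq1+2=3$. By the Cauchy--Schwarz inequality,
$$\beta^2\leq(m_i\cdot y_i)^2\leq3\,y_i^\top S_i^{-1}y_i.$$
Therefore
$$\det S_{i+1}=(1+y_i^\top S_i^{-1}y_i)\det S_i\geq(1+\beta^2/3)\det S_i.$$
On the other hand, $\det S_{t+1}/\det S_1=(1+1/\eta)^{\dim W}$.
\end{proof}

For the application to LWAE it matters that the increments need to have small rank only approximately. Let $\lambda\geq1$. An interval $I$ of indices is \textit{$(r,\lambda)$-simple} if there are functions $\tilde u_k:X\to\mathbb{R}$, $k\in I$, which span a space of dimension at most $r$ and satisfy
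\begin{equation}\label{simple}
u_k(x)/\lambda\leq\tilde u_k(x)\leq u_k(x)\qquad\text{for all }x\in X.
\end{equation}
Every interval is $(d,1)$-simple, and a single index is $(1,1)$-simple.

\begin{mylemma}\label{lemma_short}
Let $1\leq r\leq d$ and $\beta=\alpha/\lambda$. A calm $(r,\lambda)$-simple interval has at most $161\,r\beta^{-2}\ln(4dU/\beta)$ elements.
\end{mylemma}

\begin{proof}
Let the interval be $\{p,\dots,q\}$ and put $L=q-p$. We may assume $L\geq1$. For $p\leq j,k<q$ we have $g_{k+1}(x^j)\leq Kh_{k+1}$. This follows from (\ref{calm}) if $j\leq k$, and from (\ref{basic2}) otherwise. Since $g_k(x^j)\geq-h_k$, we get
\begin{equation}\label{entries}
0\leq u_k(x^j)\leq2Kh_k\qquad\text{for } p\leq j,k<q.
\end{equation}
Let $s$ be the smallest $k\in\{p,\dots,q-1\}$ such that
\begin{equation}\label{split}
\sum_{p\leq j<k}u_k(x^j)^2>2h_k^2,
\end{equation}
and let $s=q$ if there is none. We treat the indices before and after $s$ separately.

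For $p\leq k,j<s$ put $M_{kj}=\tilde u_k(x^j)/h_k$. This matrix has rank at most $r$. Its entries lie in $[0,2K]$ by (\ref{entries}), and its diagonal entries are at least $\beta$ by (\ref{basic1}) and (\ref{simple}). By the choice of $s$ we have $\sum_{j<k}M_{kj}^2\leq2$. Lemma \ref{lemma_triangular} yields
\begin{equation}\label{first}
(1+\beta^2/3)^{s-p}\leq(1+4K^2L)^r.
\end{equation}

Now assume $s<q$. We first show that $h_k$ cannot fall much after the index $s$. By (\ref{split}) there is $j\in\{p,\dots,s-1\}$ with $u_s(x^j)>h_s/\sqrt L$. As $g_s(x^j)\geq0$, conditions (R1) and (\ref{calm}) give
\begin{equation}\label{range}
h_s/\sqrt L<g_{s+1}(x^j)\leq g_q(x^j)\leq Kh_q.
\end{equation}
For $s\leq j,k<q$ put
$$M'_{jk}=\frac{h_j}{h_k^2}\,\tilde u_k(x^j).$$
This time the rows correspond to points and the columns to increments. Again the rank is at most $r$ and the diagonal entries are at least $\beta$. By (\ref{entries}) and (\ref{range}), all entries lie in $[0,2K^2\sqrt L]$.

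It remains to bound the part of row $j$ to the left of the diagonal. For $k\leq j$ let $\varphi_k=-g_k(x^j)$. This sequence is positive and nonincreasing, and $h_k\geq\max\{\varphi_k,h_j\}$. For $k<j$ we therefore have
$$M'_{jk}\leq\frac{h_j(\varphi_k-\varphi_{k+1})}{h_k^2}\leq\min\left\{1,\ \int_{\varphi_{k+1}}^{\varphi_k}\frac{h_j\,d\varphi}{\max\{\varphi,h_j\}^2}\right\}.$$
The intervals of integration do not overlap, so
$$\sum_{k<j}(M'_{jk})^2\leq\sum_{k<j}M'_{jk}\leq\int_0^\infty\frac{h_j\,d\varphi}{\max\{\varphi,h_j\}^2}=2.$$
Lemma \ref{lemma_triangular} yields
\begin{equation}\label{second}
(1+\beta^2/3)^{q-s}\leq(1+4K^4L^2)^r,
\end{equation}
which is also true when $s=q$.

The right-hand sides of (\ref{first}) and (\ref{second}) are at most $(3K^2L)^{2r}$. Multiply the two inequalities and use $\ln(1+\beta^2/3)\geq\beta^2/4$. With $R=16r/\beta^2$ we obtain
$$L\leq R\ln(3K^2L)=R\ln(6K^2R)+R\ln\frac{L}{2R}\leq R\ln(6K^2R)+\frac L2.$$
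Finally, $6K^2R=384\,d^4U^4r/\beta^2\leq(4dU/\beta)^5$. Hence $L\leq160\,r\beta^{-2}\ln(4dU/\beta)$, and the interval has $L+1$ elements.
\end{proof}

We can now state the main result of the paper.

\begin{mytheorem}\label{main}
Consider a run of length $T$ and quality $\alpha$ on a finite set $X\subset\mathbb{Q}^d$ of points of height at most $U$. Suppose that $\{1,\dots,T\}$ is partitioned into $J$ intervals which are $(r,\lambda)$-simple, where $1\leq r\leq d$. Then
$$T\leq161\,(2d+J)\,r\,\frac{\lambda^2}{\alpha^2}\,\ln\frac{4dU\lambda}{\alpha}.$$
In particular, every run satisfies $T=O(\alpha^{-2}d^2\log(2dU/\alpha))$.
\end{mytheorem}

\begin{proof}
The common refinement of the given partition and the partition from Lemma \ref{lemma_few} has at most $2d+J$ intervals. Lemma \ref{lemma_short} applies to each of them. For the last statement take $J=\lambda=1$ and $r=d$.
\end{proof}

Taking $J=\lambda=1$ we obtain the first two consequences.

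\begin{mycorollary}\label{cor_monotone}
Assume (\ref{M}), and let the vectors $l(z)-l(0)$ lie in a subspace of dimension $r$, where $1\leq r\leq d$. Then Algorithm \ref{alg_main} makes $O(\alpha^{-2}rd\log(2dU/\alpha))$ iterations. For $X\subseteq\{0,1\}^d$ and $\alpha=1$ this is always $O(d^2\log d)$.
\end{mycorollary}

\begin{mycorollary}\label{cor_linear}
Let $X\subseteq\{0,1\}^d$ and $l(z)=zb-c$, where $b,c\in\mathbb{R}^d$ and $b\cdot x>0$ on $X$. Then Algorithm \ref{alg_main} with $\alpha=1$ makes $O(d\log d)$ iterations.
\end{mycorollary}

The theorem also applies when no parameter is visible. A differentiable function $F$ is \textit{pseudolinear} on a convex set $P$ if $F$ and $-F$ are both pseudoconvex there, see \cite{ChewChoo}. Such a function satisfies
\begin{equation}\label{pseudo}
F(y)\geq F(x)\iff\nabla F(x)\cdot(y-x)\geq0\qquad\text{for all }x,y\in P,
\end{equation}
and this is the only property we use.

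\begin{mycorollary}\label{cor_pseudo}
Let $F$ satisfy (\ref{pseudo}) on $P=\operatorname{conv}X$. Starting from any $x^0\in X$, let $x^k$ minimize
$$f_k(x)=\nabla F(x^{k-1})\cdot(x-x^{k-1})$$
over $X$, and stop as soon as $f_k(x^k)\geq0$. This happens for some $k=O(d^2\log(2dU))$, and then $x^{k-1}$ minimizes $F$ over $P$.
\end{mycorollary}

\begin{proof}
Optimality follows from (\ref{pseudo}). Suppose that $f_k(x^k)<0$ for $k=1,\dots,T$. Then $F(x^k)<F(x^{k-1})$, so by (\ref{pseudo}) the inequality $f_k(y)\geq0$ implies $f_{k+1}(y)\geq0$ for $y\in P$. In other words, for nonnegative weights $\mu_x$, $x\in X$,
$$\sum_x\mu_xf_k(x)\geq0\quad\text{implies}\quad\sum_x\mu_xf_{k+1}(x)\geq0.$$
By Farkas' lemma there is $\kappa_k\geq0$ with $f_{k+1}\geq\kappa_kf_k$ on $X$. For $k<T$ the function $f_{k+1}$ takes a negative value on $X$, so $\kappa_k>0$.

Regard $g_k=f_k/(\kappa_1\cdots\kappa_{k-1})$, $k\leq T$, as linear forms in $(x,1)\in\mathbb{Q}^{d+1}$. They are nondecreasing on $X$, and $g_{k+1}(x^k)=0$. Thus they give a run of length $T-1$ and quality $1$, on points of height at most $U$. Theorem \ref{main} finishes the proof.
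\end{proof}

\section{Deriving the priorities exactly}\label{section_priorities}

Applied directly to LWAE, Corollary \ref{cor_monotone} gives $O(n^4\log n)$ cancellations. To do better, we use the fact that each derivative in (\ref{length}) has the form $1/|z-p|$. The next lemma divides the axis into few pieces on which all such functions behave in only two ways. It is a one-dimensional relative of the decompositions of Callahan and Kosaraju \cite{CK}.

\begin{mylemma}\label{lemma_pieces}
Let $P$ be a set of $m$ real numbers. The interval $[\min P,\max P]$ can be cut at no more than $18m$ points, including those of $P$, so that the following holds. For each open piece $I$ there is $\tau\in P$ such that every $p\in P$ satisfies at least one of the conditions:
\begin{enumerate}
\item $|z-\tau|\leq|z-p|\leq3|z-\tau|$ for all $z\in I$;
\item $\sup_{z\in I}|z-p|\leq2\inf_{z\in I}|z-p|$.
\end{enumerate}
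\end{mylemma}

\begin{proof}
Cut at the points of $P$ and at the midpoints of the gaps between consecutive points. Consider the left half of a gap $(\tau,\tau+G)$ and write $z=\tau+t$, where $0<t<G/2$. The point $p=\tau$ satisfies the first condition, and all points with $|p-\tau|\geq G$ satisfy the second one.

Each remaining point has the form $p=\tau-\delta$ with $0<\delta<G$, and $|z-p|=t+\delta$. Choose the integer $s$ with $2^s\leq\delta<2^{s+1}$, and cut at $t=2^s$ if $2^s<G/2$. The second condition holds where $t\leq2^s$, and the first one holds where $t\geq2^s$.

We count the distinct pairs $(\tau,s)$ arising in this way. For each pair fix one corresponding point $p$, and charge $G'/2^s$ to every gap of length $G'$ contained in $[p,\tau]$. Each pair distributes a total charge of at least $1$.

A gap of length $G'$ is charged only if $2^{s+1}>G'$. For a fixed $s$, the points $\tau$ that charge it lie in an interval of length $2^{s+1}$, and each of them is followed by a gap longer than $2^s$. So there are at most two of them, and the gap receives in total at most
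$$2\sum_{s:\ 2^{s+1}>G'}G'/2^s\leq8.$$
Hence the left halves need at most $8m$ additional cuts. The right halves are symmetric.
\end{proof}

\begin{mytheorem}\label{thm_rational}
Assume (\ref{M}), and let the points of $X$ have nonnegative coordinates. Suppose that each coordinate $l_e$ of $l$ is nondecreasing, and that its domain splits into at most $D$ intervals, inside each of which $l_e'$ is a quotient of polynomials of degree at most $D$. Then Algorithm \ref{alg_main} makes
$$O(\alpha^{-2}d\log(2dU/\alpha))$$
iterations, where the constant depends only on $D$.
\end{mytheorem}

\begin{proof}
Let the algorithm make $T$ iterations. Let $P$ consist of $0$, $z_{T+1}$, all the breakpoints, and the numbers $\operatorname{Re}\zeta$ and $\operatorname{Re}\zeta\pm\operatorname{Im}\zeta$, where $\zeta$ runs over the complex zeros and poles of the nonzero rational functions involved. Then $|P|=O(D^2d)$. Apply Lemma \ref{lemma_pieces}, and fix an open piece $I\subset(0,\infty)$ with its point $\tau$.

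The number $|z-\zeta|$ lies between $\max\{|z-\operatorname{Re}\zeta|,|\operatorname{Im}\zeta|\}$ and $\sqrt2$ times this maximum. The same term attains the maximum throughout $I$. Since $3\sqrt2<5$, there are $\theta>0$ and $j\in\{0,1\}$ such that
$$\theta|z-\tau|^j\leq|z-\zeta|\leq5\theta|z-\tau|^j\qquad\text{on }I.$$
Factoring $l_e'=|l_e'|$, we find $\theta_e\geq0$ and an integer $j_e$ with $|j_e|\leq D$ such that
$$\theta_e|z-\tau|^{j_e}\leq l_e'(z)\leq5^{2D}\theta_e|z-\tau|^{j_e}\qquad\text{on }I.$$

The indices $k$ with $[z_k,z_{k+1}]\subset I$ form an interval. For them put
$$\tilde u_k(x)=\sum_e\theta_ex_e\int_{z_k}^{z_{k+1}}|z-\tau|^{j_e}\,dz.$$
Because $x\geq0$, condition (\ref{simple}) holds with $\lambda=5^{2D}$. Each $\tilde u_k$ is a combination of the $2D+1$ fixed linear forms $\sum_{e:\,j_e=j}\theta_ex_e$, where $|j|\leq D$. So this interval of indices is $(r,\lambda)$-simple with $r=\min\{2D+1,d\}$.

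If $[z_k,z_{k+1}]$ lies in no open piece, then it contains a cut point. Each cut point accounts for at most two such indices, and we treat them as one-element intervals. Theorem \ref{main} now applies with $J=O(D^2d)$.
\end{proof}

The solution of (\ref{lwae}) need not be unique. To select one, the method of \cite{AF} solves a sequence of \textit{reduced networks}, so we cover them at once. Such a network is given by a partition of $\{1,\dots,n\}$ into at least two groups, which are its nodes, and by a vector $w\in\mathbb{R}^n$. Each pair $(i,j)$ from different groups gives an arc from the group of $i$ to the group of $j$, of length $l_{ij}(z)+w_i-w_j$. Parallel arcs are kept.

\begin{mytheorem}\label{thm_lwae}
Let $A$ be a PCM of order $n$ with $\nu$ distinct off-diagonal entries. Suppose that the mean length of each canceled cycle is at most $\alpha$ times the current (negative) minimum mean length, and that the roots are exact. Then the canceling algorithm finds the optimal value of (\ref{lwae}) after
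$$O(\alpha^{-2}\nu\log(n/\alpha))$$
iterations. In a reduced network it stops after $O(\alpha^{-2}(\nu+n)\log(n/\alpha))$ iterations.
\end{mytheorem}

\begin{proof}
Represent a cycle $C$ of $N(z)$ by the point $x\in\mathbb{Q}^\nu$ whose coordinate $x_a$ is the fraction of the arcs $(i,j)$ of $C$ with $a_{ij}=a$. This point is nonnegative and has height at most $n$. The mean length of $C$ is $\sum_ax_al_a(z)$, so the canceling algorithm is an instance of Algorithm \ref{alg_main}. By (\ref{length}), Theorem \ref{thm_rational} applies with $D=2$, $d=\nu<n^2$ and $U=n$.

In a reduced network add two coordinates for each $i$. The first is the fraction of the arcs of $C$ of the form $(i,\cdot)$ and has the constant cost $w_i$. The second is the fraction of the arcs of the form $(\cdot,i)$ and has the constant cost $-w_i$. The same argument applies with $d=\nu+2n$.
\end{proof}

Thus minimum mean cycles give $O(n^2\log n)$ iterations for every matrix, however large or close its entries are. On Saaty's scale $\nu\leq17$, and the bound is $O(\log n)$. Each iteration needs one root and, by Karp's algorithm \cite{Karp}, $O(n^3)$ operations on the arc lengths.

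We now insert this rule into the contraction procedure of \cite{AF}. Recall that $v$ is Pareto-optimal if no positive vector makes one of the errors $|a_{ij}-v_i/v_j|$ smaller without making another one larger.

\begin{algorithm}
\caption{The procedure of \cite{AF} with minimum mean cycles}\label{alg_pareto}
\begin{enumerate}
\item[Step 1:] Put each variant in a group of its own and set $w\gets0$.
\item[Step 2:] If there is one group, then STOP and return $v_i=\exp(w_i-w_1)$, $i=1,\dots,n$. Otherwise, starting from $z=0$, cancel minimum mean cycles of the reduced network until none is negative. Let $\bar z$ be the final value.
\item[Step 3:] Compute the shortest distances from one node at $z=\bar z$. Add the distance of each group to $w_i$ for all its members $i$. Call an arc $(i,j)$ tight if now $w_j-w_i=l_{ij}(\bar z)$. Merge the groups in each strongly connected component of the tight arcs, and return to Step 2.
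\end{enumerate}
\end{algorithm}

In the next theorem only the bound is new. The other statements are from \cite{AF}, and the argument for Pareto-optimality goes back to \cite{BCC}.

\begin{mytheorem}
With exact roots, Algorithm \ref{alg_pareto} returns a Pareto-optimal solution of (\ref{lwae}) after $O(n(\nu+n)\log n)$ cancellations in total.
\end{mytheorem}

\begin{proof}
At $z=\bar z$ the reduced network has a cycle of length zero. If $\bar z>0$, take the last canceled cycle. If $\bar z=0$, take two opposite arcs $(i,j)$ and $(j,i)$. All arcs of this cycle are tight, so the number of groups decreases. Hence there are at most $n-1$ rounds, and the bound follows from Theorem \ref{thm_lwae}.

After $w$ is updated, $w_j-w_i\leq l_{ij}(\bar z)$ holds on all arcs of the current network. So $\bar z$ does not increase from one round to the next. The differences inside a group never change, and therefore the final vector satisfies (\ref{system}) with the first value of $\bar z$, which is optimal.

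On a tight arc we have $w_j-w_i\geq l_{ij}(0)$, that is, $v_i/v_j\leq a_{ij}$. By induction every group, and finally the whole set of variants, is strongly connected by arcs with this property. Suppose that no error of $v'$ exceeds the corresponding error of $v$. Then $v_i'/v_j'\geq v_i/v_j$ on all these arcs. Strong connectivity forces $v_i'/v_i$ to be constant, so $v'$ has the same errors as $v$.
\end{proof}

\section{Worst-case examples}\label{section_examples}

In this section we show that Corollary \ref{cor_monotone} with $r=d$ is tight up to the logarithm, and that Corollary \ref{cor_linear} is tight up to a constant. In both examples $\alpha=1$ and the point chosen in Step 2 is unique, so no rule for breaking ties can help.

\begin{mytheorem}\label{lower_monotone}
Let $p\geq2$ and $d=4p$. There are a set $X\subseteq\{0,1\}^d$ and a cost vector satisfying (\ref{M}), with nondecreasing piecewise linear coordinates, for which Algorithm \ref{alg_main} makes $p(p+1)>d^2/16$ iterations.
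\end{mytheorem}

\begin{proof}
Take the elements $e_j,f_j,b_j,c_j$ for $0\leq j<p$, with the indices of $f$ read modulo $p$. Let $X$ consist of the incidence vectors of the sets
$$X_{s,i}=\{b_s,e_i,f_{i+s}\}\quad(0\leq s,i<p),\qquad X_{s,p}=\{c_s\}\quad(0\leq s<p).$$
Put $\sigma_s=(4p)^{-s}$. At $z=s(p+1)+i$, where $0\leq s<p$ and $0\leq i\leq p$, define the costs as follows:
\begin{itemize}
\item $b_t$ costs $2\sigma_t$;
\item $c_t$ costs $0$ for $t<s$, and $-3\sigma_t$ for $t\geq s$;
\item $e_j$ and $f_{j+s}$ each cost $-\sigma_s$ for $0\leq j<i$, and $-4(p-j)\sigma_s$ for $i\leq j<p$.
\end{itemize}
For $z\geq p(p+1)$ keep the costs of the elements $b_t$ and let all others be $0$. Interpolate linearly between integers. The costs are nondecreasing, because $\sigma_s=4p\sigma_{s+1}$.

We claim that at $z=s(p+1)+i$ the set $X_{s,i}$ is the unique cheapest one, that its cost is negative, and that this cost reaches $0$ at the next integer.

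Let $i<p$ and $\omega=4(p-i)\sigma_s$. The elements $e_i$ and $f_{i+s}$ cost $-\omega$, and all other elements $e_j,f_j$ cost at least $-\omega+3\sigma_s$. The set $X_{s,i}$ costs $-2\omega+2\sigma_s\leq-6\sigma_s$. No other triple contains both $e_i$ and $f_{i+s}$, so each of them costs more than $-2\omega+3\sigma_s$. The singletons cost at least $-3\sigma_s$. At the next integer, $X_{s,i}$ costs $2\sigma_s-\sigma_s-\sigma_s=0$.

Let $i=p$. All triples cost more than $-2\sigma_s$, while $X_{s,p}$ costs $-3\sigma_s$, which is less than any other singleton. At the next integer it costs $0$.

This proves the claim. The algorithm therefore chooses all $p(p+1)$ sets in turn.
\end{proof}

The second example needs a vector with $\Omega(d\log d)$ geometrically decreasing subset sums. The existence of such vectors is due to Goldmann, as reported in \cite{GGJ}, and is related to the construction of H\aa stad \cite{Hastad}. We build the version we need from the characters of the cube.

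\begin{mytheorem}\label{lower_linear}
Let $p\geq1$ and $d=2^{p+1}$. There are $X\subseteq\{0,1\}^d$ and $b,c\in\mathbb{Z}^d$ with $b\cdot x>0$ on $X$, for which Algorithm \ref{alg_main} with $l(z)=zb-c$ makes at least $\frac{d}{16}\log_2\frac d2$ iterations.
\end{mytheorem}

\begin{proof}
Let $H=\{-1,1\}^p$. List the nonempty subsets $S_1,S_2,\dots$ of $\{1,\dots,p\}$ in the order of nondecreasing size, and define $\chi_t\in\mathbb{Z}^H$ by $\chi_t(\xi)=\prod_{i\in S_t}\xi_i$.

For $0\leq j<|S_t|$ choose $2^j$ sign patterns on $S_t$ with product $1$. Let $y_{t,j}\in\{0,1\}^H$ indicate the points $\xi$ whose restriction to $S_t$ is one of these patterns. If $t'>t$, then $S_{t'}\not\subseteq S_t$, and so $\chi_{t'}\cdot y_{t,j}=0$. Moreover $\chi_t\cdot y_{t,j}=2^j\kappa_t$, where $\kappa_t=2^{p-|S_t|}$. Hence the vector $\gamma_W=\sum_tW^t\chi_t$ satisfies
$$\gamma_W\cdot y_{t,j}=(1+o(1))\,W^t2^j\kappa_t\qquad\text{as }W\to\infty.$$

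Let $X$ consist of the points $x=(y_{t,2j},y_{t,4j})$ with $0\leq4j<|S_t|$. Put $c=(\gamma_W,0)$ and $b=(0,\gamma_{W^2})$. For large $W$ we have $b\cdot x>0$, and
$$c\cdot x=(1+o(1))\,W^t4^j\kappa_t,\qquad\frac{c\cdot x}{b\cdot x}=(1+o(1))\,W^{-t}4^{-j}.$$
Number the points $x^1,x^2,\dots$ in the decreasing lexicographic order of $(t,j)$. Write $\pi_i=c\cdot x^i$ and $\rho_i=\pi_i/(b\cdot x^i)$. For a large enough integer $W$ these numbers are positive, $\pi_{i+1}\leq\pi_i/3$ and $\rho_{i+1}\geq3\rho_i$.

The cost of $x^i$ is $-\pi_i(1-z/\rho_i)$. Put $\rho_0=0$. At $z=\rho_{k-1}$ the point $x^k$ costs at most $-2\pi_k/3$, the later points cost at least $-\pi_k/3$, and the earlier ones have nonnegative costs. So the algorithm chooses $x^k$ and moves to $\rho_k$. It visits all the points, and their number is
$$\sum_t\left\lceil|S_t|/4\right\rceil\geq p\,2^{p-3}=\frac{d}{16}\log_2\frac d2.\qedhere$$
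\end{proof}

\section{Conclusion}

Dinkelbach's method on a subset of $\{0,1\}^d$ makes $O(d^2\log d)$ iterations whenever the costs satisfy (\ref{M}). For linear fractional objectives with positive denominators its worst case is $\Theta(d\log d)$. For the LWAE problem, choosing minimum mean cycles lowers the worst-case number of cancellations from factorial to $O(n^2\log n)$, and to $O(\log n)$ on a fixed finite scale.

Three questions remain open. A factor of $\log d$ separates our bounds for general monotone costs. We do not know whether some PCM forces $\Omega(n^2)$ cancellations of minimum mean cycles. Finally, our theorems do not cover the cycles returned by the network simplex implementation of \cite{AF}, since we know no lower bound on their quality $\alpha$.

\end{document}
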